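\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}

\newcommand{\B}{\{0,1\}}
\newcommand{\agenda}{\overline{X}}

\title{Classifying Normal Pairs without Fourier Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
When does applying $f$ to the rows of a Boolean matrix and then $g$ to the
results always agree with applying $g$ to the columns and then $f$? If each
function has at least two arguments and depends on all of them, it is known
that both must be AND, or both OR, or each XOR or its negation. We give a
short, self-contained proof. It applies one lemma twice: if $f$ takes the
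value $c$ at two neighboring inputs, then $g$ is constant on the inputs that
contain $c$. We also recover Zhang's classification of independent,
unanimity-preserving judgment aggregation rules on symbol-complete,
symbol-connected agendas.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A court that votes by majority on each premise of a case may reach a different
verdict than it would by voting on the conclusion. This is the doctrinal
paradox of Kornhauser and Sager \cite{KS}, which List and Pettit \cite{LP}
turned into a general theory of judgment aggregation. Zhang \cite{Z} asked
which voting rules escape the paradox, and reduced the question to classifying
\emph{normal pairs}: Boolean functions $g$ (the conclusion) and $f$ (the rule)
that commute and depend on all their arguments. His main theorem is the
following.

\begin{thm*}[Theorem~\ref{thm:main}, paraphrased]
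Let $g$ and $f$ be commuting Boolean functions, each having at least two
arguments and depending on all of them. Then both are AND, or both are OR, or
each is XOR or its negation.
\end{thm*}

The classification goes back to Dokow and Holzman \cite{DH} for rules that
respect unanimity. It has Fourier-analytic proofs in \cite{Z,CFMMS,CF}, and it
can be read off from the centralizers of the clones in Post's lattice
\cite{TW}. How much of this machinery does it need?

None of it is needed. Say that $f$ \emph{stalls at $c$} if it takes the value
$c$ at two inputs that differ in one position. Only XOR and its negation never
stall. We show that if $f$ stalls at $c$, then $g$ is constant on all inputs
containing $c$, which determines $g$ up to negation. Two examples show the
lemma at work, for $g$ as in the theorem.
\begin{itemize}
\item Majority of three stalls at both $0$ and $1$. A function $g$ commuting
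with it would be constant on the inputs containing $0$ and on those containing
$1$. These two sets overlap and cover the cube, so no such $g$ exists.
\item AND stalls at $0$. A function $g$ commuting with it is constant away
from $(1,\dots,1)$, so it is AND or its negation. Any matrix containing both a
$0$ and a $1$ then rules out the negation.
\end{itemize}

Our contribution is the proof, not the statement. Its closest ancestor is the
combinatorial step in Zhang's own argument \cite[Proposition~4.4]{Z}. The new
point is to keep track of the \emph{value} $c$, after which the Fourier steps
have nothing left to do.

Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:setup} passes
from aggregation rules to normal pairs. Section~\ref{sec:main} contains the
whole proof of the theorem; it uses only Section~\ref{sec:cube} and the
definition of a normal pair. Section~\ref{sec:lit} deduces the classification
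of aggregation rules and compares the proof with earlier ones, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{Functions on the Hamming Cube}
\label{sec:cube}

We write $1$ for true, $0$ for false, and $\oplus$ for addition modulo $2$.
XOR is the function $y_1\oplus\dots\oplus y_n$, and NXOR is its negation. A
vector \emph{contains} $c$ if one of its entries equals $c$. Two vectors are
\emph{neighbors} if they differ in exactly one position. Let
$f\colon\B^n\to\B$.
\begin{itemize}
\item An argument of $f$ is \emph{relevant} if flipping it changes the value
of $f$ at some input.
\item $f$ \emph{stalls at $c$} if $f(y)=f(y')=c$ for some neighbors $y,y'$.
\end{itemize}
If $f$ never stalls, then every flip changes its value. Hence
$f(y)=f(0,\dots,0)\oplus y_1\oplus\dots\oplus y_n$, and $f$ is XOR or NXOR.

\subsection{The Judgment Aggregation Framework}

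The terminology here follows \cite{Z}. Fix a nonempty set of \emph{symbols}. A
\emph{proposition} is a Boolean function of finitely many symbols, and
\emph{its symbols} are the ones relevant to it. Symbols and their negations
are \emph{atomic}, and other propositions are \emph{compound}. An
\emph{agenda} $\agenda$ is a set of propositions closed under negation, and a
\emph{basis} $X\subset\agenda$ picks one member of each pair $\{x,\neg x\}$.

The agenda is \emph{symbol-complete} if it contains every symbol. It is
\emph{symbol-connected} if any two of its propositions are linked by a chain
in $\agenda$ whose consecutive members share a symbol. An agenda with both
properties contains no constant proposition, so each of its compound
propositions has at least two symbols.

A \emph{judgment} is the map $\agenda\to\B$ induced by an assignment of truth
values to the symbols. A \emph{judgment aggregation rule} (JAR) $F$ sends each
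$n$-tuple of judgments, one per judge, to a collective judgment. It is
\emph{Arrovian} if it has the following two properties.
\begin{itemize}
\item \emph{Independence:} for each $x\in\agenda$ there is
$f_x\colon\B^n\to\B$ such that
$F(p_1,\dots,p_n)(x)=f_x(p_1(x),\dots,p_n(x))$ for all judgments
$p_1,\dots,p_n$.
\item \emph{Unanimity:} $f_x(b,\dots,b)=b$ for all $x\in\agenda$ and $b\in\B$.
\end{itemize}
A judgment is determined by its values on a basis, so it is equivalent to
impose these conditions only on a basis. A \emph{dictatorship} always returns
the judgment of one fixed judge.

\subsection{The Main Question}

The social choice form of the problem is this.

\begin{tcolorbox}
Which JARs on a symbol-complete, symbol-connected agenda are Arrovian?
\end{tcolorbox}

\section{Setting up the Problem}
\label{sec:setup}

The reduction in this section is Zhang's \cite[Section~3]{Z}. We prove it
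afresh so that nothing below depends on his lemmas. An Arrovian JAR is in
\emph{normal form} for a basis $X$ if the functions $f_x$, $x\in X$, are all
equal to one function $f$.

\begin{lem}
\label{lem:normal}
Every Arrovian JAR on a symbol-complete, symbol-connected agenda is in normal
form for some basis.
\end{lem}

\begin{proof}
Let $a$ be a symbol of $x\in\agenda$. Since $a$ is relevant, we can fix the
other symbols so that $x$ reduces to some $\ell\in\{a,\neg a\}$. Let all
judges adopt these fixed values and vote arbitrarily on $a$. By
symbol-completeness and unanimity, the collective judgment adopts the fixed
values too, so it gives $x$ and $\ell$ the same value. Thus $f_x=f_\ell$, and
likewise $f_{\neg x}=f_{\neg\ell}$.

It follows that $\{f_x,f_{\neg x}\}=\{f_a,f_{\neg a}\}$. By connectedness,
this set is the same for every $x$. Fix a member $f$ of it, and from each pair
$\{x,\neg x\}$ choose a proposition whose function is $f$.
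\end{proof}

Let $m,n\ge1$, $g\colon\B^m\to\B$ and $f\colon\B^n\to\B$. We say that $g$ and
$f$ \emph{commute} if, for every $m\times n$ matrix $M$ with entries in $\B$,
\begin{equation}
\label{eq:commute}
f\bigl(g(\text{column }1),\dots,g(\text{column }n)\bigr)
=g\bigl(f(\text{row }1),\dots,f(\text{row }m)\bigr).
\end{equation}
They form a \emph{normal pair} $(g,f)$ if, in addition, every argument of each
function is relevant; in particular, neither is constant. The pair is
\emph{nontrivial} if $m,n\ge2$. Transposing $M$ shows that $(g,f)$ is a normal
pair exactly when $(f,g)$ is.

Now take a JAR as in Lemma~\ref{lem:normal}, in normal form for $X$ with
common function $f$. Write a compound proposition $g\in X$ as a function of
atomic propositions $a_1,\dots,a_m\in X$, one for each of its symbols. Let
$M_{ij}$ be the vote of judge $j$ on $a_i$; every matrix $M$ arises in this
way. The collective value of $g$ is the left side of \eqref{eq:commute} by
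independence. It is also the right side, because the collective judgment comes
from a truth assignment. So $g$ and $f$ commute, and they still do after we
delete the irrelevant arguments of $f$. If at least two arguments remain, we
have a nontrivial normal pair. This leaves a question about functions alone.

\begin{tcolorbox}
What are the nontrivial normal pairs?
\end{tcolorbox}

\section{The Main Theorem}
\label{sec:main}

\begin{lem}
\label{lem:stall}
Let $(g,f)$ be a normal pair. If $f$ stalls at $c$, then $g$ is constant on
the inputs that contain $c$.
\end{lem}

\begin{proof}
Renumber the arguments of $f$ so that $f(u,0)=f(u,1)=c$ for some
$u\in\B^{n-1}$. The last argument of $f$ is relevant, so there are
$v\in\B^{n-1}$ and $e\in\B$ with $f(v,t)=t\oplus e$ for both values of $t$.
For $x\in\B^m$, apply $f$ to the rows and $g$ to the columns of the following
matrix:
\[
\begin{array}{cccl}
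u & x_1 & \rightarrow & c\\
v & x_2 & \rightarrow & x_2\oplus e\\
\vdots & \vdots & & \vdots\\
v & x_m & \rightarrow & x_m\oplus e\\
\downarrow & \downarrow & & \\
w & g(x) & &
\end{array}
\]
Here $w\in\B^{n-1}$ does not depend on $x$. By \eqref{eq:commute},
\[
f(w,g(x))=g(c,\,x_2\oplus e,\,\dots,\,x_m\oplus e)\qquad\text{for all }x.
\]
Flipping $x_1$ never changes the right side, but for some $x$ it changes
$g(x)$. Hence $f(w,0)=f(w,1)$, and so both sides are independent of $x$. Thus
$g$ equals $g(c,\dots,c)$ on every input whose first entry is $c$. Placing $u$
in row $i$ instead gives the same conclusion for the $i$th entry.
\end{proof}

\begin{thm}[{\cite[Theorem~4.6]{Z}}]
\label{thm:main}
If $(g,f)$ is a nontrivial normal pair, then one of the following holds:
\begin{itemize}
\item $g$ and $f$ are both AND;
\item $g$ and $f$ are both OR;
\item each of $g$ and $f$ is XOR or NXOR.
\end{itemize}
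\end{thm}

\begin{proof}
If neither function stalls, we are in the third case. By symmetry, we may
therefore suppose that $f$ stalls at some $c$. By Lemma~\ref{lem:stall}, there
is $d\in\B$ such that
\[
g(x)=d\quad\text{whenever $x$ contains $c$.}
\]
Since $m\ge2$, this shows that $g$ stalls at $d$. By the lemma applied to
$(f,g)$, the function $f$ is constant on the inputs containing $d$. Of any two
neighbors, at least one contains $d$, so this constant is $c$:
\[
f(y)=c\quad\text{whenever $y$ contains $d$.}
\]
Take any matrix with both a $0$ and a $1$ among its entries. Some column
contains $c$ and so evaluates to $d$, which makes the left side of
\eqref{eq:commute} equal to $c$. Some row contains $d$ and so evaluates to
$c$, which makes the right side equal to $d$. Hence $c=d$.

Thus each function equals $c$ on every input containing $c$. Being
nonconstant, it takes the other value on the one remaining input. So both are
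AND if $c=0$, and both are OR if $c=1$.
\end{proof}

It is easy to say which of the listed pairs do commute. Two ANDs commute,
since both sides of \eqref{eq:commute} are the AND of all entries, and so do
two ORs. If $f=\mathrm{XOR}\oplus\alpha$ and $g=\mathrm{XOR}\oplus\beta$, the
two sides are the sum of all entries plus $n\beta+\alpha$ and plus
$m\alpha+\beta$, modulo $2$. So these commute exactly when
\begin{equation}
\label{eq:parity}
(n-1)\beta\equiv(m-1)\alpha\pmod 2.
\end{equation}

\section{Consequences and Comparison with the Literature}
\label{sec:lit}

\subsection{The Analogue of Arrow's Theorem}

We now obtain the result that \cite{Z} states in its introduction and as
Corollary~5.1, with the converse and the parity condition spelled out.

\begin{cor}
\label{cor:main}
Let $F$ be an Arrovian JAR on a symbol-complete, symbol-connected agenda. Let
$X$ be any basis for which $F$ is in normal form (one exists by
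Lemma~\ref{lem:normal}), let $f$ be the common function, and let $S$ be the
set of judges relevant to $f$. Then at least one of the following holds:
\begin{enumerate}
\item $|X|=1$, and $f$ is any function satisfying unanimity;
\item $f$ returns the vote of one fixed judge, so $F$ is a dictatorship;
\item $|S|\ge2$, $f$ is the AND over $S$, and every compound proposition in
$X$ is an AND of atomic propositions in $X$;
\item the same as \textup{(3)}, with OR in place of AND;
\item $|S|\ge3$ is odd, $f$ is the XOR over $S$, and every compound
proposition in $X$ is an XOR or NXOR of atomic propositions in $X$.
\end{enumerate}
Conversely, in each case, applying $f$ to every proposition of $X$ defines an
Arrovian JAR.
\end{cor}

\begin{proof}
Unanimity makes $S$ nonempty, and gives (2) if $|S|=1$. Suppose that $|S|\ge2$
and $|X|>1$. Distinct atomic members of $X$ share no symbol, so by
connectedness $X$ contains a compound proposition. By Section~\ref{sec:setup},
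every compound $g\in X$ forms a nontrivial normal pair with $f$, regarded as a
function of the judges in $S$. Apply Theorem~\ref{thm:main}. On two or more
arguments, AND, OR, XOR and NXOR are four different functions, so $f$ selects
the same case of the theorem for every $g$. In the third case,
$f(0,\dots,0)=0$ excludes NXOR for $f$, and then $f(1,\dots,1)=1$ makes $|S|$
odd.

Conversely, in each case $f$ satisfies unanimity and commutes with every
compound $g\in X$; for (5), use \eqref{eq:parity} with $\alpha=0$ and
$n=|S|$. So the collective values of the compound propositions are those
induced by the collective values of the atomic ones, and the output is a
judgment.
\end{proof}

\subsection{Zhang's Proof}

The proof in \cite{Z} has three stages. A Fourier identity (Lemma~4.1 and
Corollary~4.2 there) shows that XOR and NXOR pair only with XOR and NXOR
(Proposition~4.3). A matrix argument shows that otherwise every argument of
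each function has some value that forces the output (Proposition~4.4).
Finally, the Fourier coefficients of such functions are computed (Lemma~2.2),
and a divisibility argument aligns their signs (Proposition~4.5). A footnote
reports combinatorial proofs of the first and third stages, but does not give
them.

Lemma~\ref{lem:stall} takes from the middle stage the idea of playing a flip
that matters against one that does not, inside a single matrix. The
differences are these.
\begin{itemize}
\item Zhang's step shows that each argument has \emph{some} forcing value.
Lemma~\ref{lem:stall} names the value, and it is the same for all arguments.
This removes the third stage, leaving only the comparison of the two bits $c$
and $d$.
\item Lemma~\ref{lem:stall} passes stalling from one function to the other.
This removes the first stage, since a pair with exactly one parity function
never has to be considered.
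\end{itemize}

\subsection{Other Proofs}

\begin{itemize}
\item Dokow and Holzman \cite{DH} use combinatorial arguments, allow a
different function for each proposition, and assume unanimity.
Theorem~\ref{thm:main} does not assume unanimity. We know their proof only
through the account in \cite{CFMMS}, so we make no step-by-step comparison
with it.
\item Chase, Filmus, Minzer, Mossel and Saurabh
\cite[Theorem~2.3 and Section~6]{CFMMS} drop unanimity. They compare Fourier
supports to show that the functions have full degree, prove that the real
multilinear solutions are shifted monomials, and then determine which of these
are Boolean. Chase and Filmus \cite{CF} extend this method to the case where
every row and every column has its own function. Both papers solve more
general equations than \eqref{eq:commute}, and we do not reprove those
results.
\item T\'oth and Waldhauser \cite[Section~5]{TW} give a simple derivation of
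the centralizers of all Boolean clones, and with it of Kuznetsov's list of the
$25$ primitive positive clones. Their derivation relies on Post's
classification of Boolean clones.
\end{itemize}

Two of our ingredients also occur in this literature. Detecting a non-parity
function by a pair of neighbors with equal values is
\cite[Lemma~3.2]{CFMMS}. Freezing all judges but one, so that each row becomes
a function of one bit, is used by Filmus \cite[Section~3]{F} for general
predicates. We have not seen Lemma~\ref{lem:stall}, or the deduction of
Theorem~\ref{thm:main} from it, in earlier work.

\section{Conclusion and Future Direction}
\label{sec:conclusion}

The classification of nontrivial normal pairs follows from evaluating
\eqref{eq:commute} on one family of matrices, used once for each function, and
on one further matrix. No polynomial expansion or classification of clones is
involved. The proof also explains why the rule and the proposition have the
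same logical type: a value at which one function stalls is an input that
forces the other.

It would be interesting to know whether the same approach shortens the
classification in \cite{CF}. There the rows and columns carry different
functions, which may ignore some arguments, so the matrix in
Lemma~\ref{lem:stall} is not always available.

\end{document}
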